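\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Convergence of $f$-Divergence Unlearning\\ without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational $f$-divergence unlearning trains a diffusion model against a discriminator by gradient descent-ascent. Its known convergence guarantee requires a nonsingular discriminator Hessian, and the guaranteed rate vanishes with the smallest eigenvalue $\mu$ of that Hessian in absolute value. We prove guarantees that do not involve $\mu$. If the discriminator has bounded fixed features that detect the errors of the generator, training from a small distance $\varepsilon$ reaches $\chi^2$ error $O(\varepsilon^2/t)$ at every time $t$. The constant, the radius of the basin and the admissible step size depend on no spectral gap and on no dimension. If the hidden layers are also trained, the same rate holds up to time $\exp(c/\varepsilon^2)$. When a gap is present, convergence is exponential, and the worst-case radius of the basin has order $\sqrt\mu$ for general discriminators, $1/\sqrt{\log(1/\mu)}$ for networks with a linear head, and $1$ for fixed features. Matching lower bounds hold for every smooth $f$ with $f''(1)>0$.
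\end{abstract}

\section{Introduction}

A text-to-image diffusion model (DM) can be made to forget a target concept by fine-tuning it until it responds to that concept as the original model responds to an anchor concept. \citet{novello} measure the mismatch with an $f$-divergence, in a framework called $f$-DMU. For general $f$ this leads to a min-max game between the DM and a discriminator.

Their main result, Theorem 4.2, concerns the descent-ascent flow of this game at an equilibrium where the two responses coincide. Let $\mathbf K_{TT}$ be the discriminator block of the Hessian and $\mathbf K_{TP}$ the mixed block. With $\lambda_m,\lambda_M$ denoting extreme eigenvalues, put
\[
\mu=\lambda_m(-\mathbf K_{TT}),\qquad L=\lambda_M(-\mathbf K_{TT}),\qquad s^2=\lambda_m(\mathbf K_{TP}\mathbf K_{TP}^\top).
\]
If $\mu,s>0$, the theorem gives local exponential stability, and bounds each eigenvalue $\lambda$ of the Jacobian by
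\begin{equation}\label{eq:old}
\lambda\le-\frac{\mu s^2}{\mu L+s^2}\quad(\lambda\in\mathbb R),\qquad\qquad \operatorname{Re}\lambda\le-\frac\mu2\quad(\lambda\notin\mathbb R).
\end{equation}

The dependence on $\mu$ is restrictive. A discriminator with $n$ parameters and a bounded gradient has $\mu=O(1/n)$, because the trace of $\mathbf K_{TT}$ is bounded. A network with an affine last layer and at least one trainable hidden weight always has $\mu=0$ (Section~\ref{sec:game}). The theorem also gives no radius for the basin and no step size.

In this paper, we remove this dependence. The reason this is possible is that the players interact only through the output of the discriminator, and this output is damped however it is parametrized. We first use this fact to strengthen both bounds in \eqref{eq:old} (Theorem~\ref{thm:spec}). Our main results, Theorems~\ref{thm:fixed} and~\ref{thm:net}, give last-iterate rates for the nonlinear dynamics that hold uniformly in $\mu\ge0$, in continuous and in discrete time. They yield the radii in Table~\ref{tab:summary}. Finally, Theorem~\ref{thm:lower} shows that the rate and the radii are optimal up to constants.

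\begin{table}[h]
\centering
\caption{Guarantees for a full-rank generator started at distance $\varepsilon$. For a linear head, $\mu$ is a lower bound on the Gram matrix of the features. The constants do not depend on $\mu$.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Discriminator & Radius & $\chi^2$ error & Valid for\\
\midrule
General, $\mu>0$ & $c\sqrt\mu$ & $C\varepsilon^2e^{-c\mu t}/(1+t)$ & all $t$\\
Linear head, $\mu>0$ & $c/\sqrt{\log(2/\mu)}$ & $C\varepsilon^2e^{-c\mu t}/(1+t)$ & all $t$\\
Linear head, no gap assumed & $c$ & $C\varepsilon^2/(1+t)$ & $t\le e^{c/\varepsilon^2}$\\
Fixed features, no gap assumed & $c$ & $C\varepsilon^2/(1+t)$ & all $t$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Related Work}

\paragraph{Linearization techniques}
The bounds \eqref{eq:old} come from \citet{nk}, who also allow subspaces of equilibria and then use the smallest nonzero eigenvalues. \citet{mescheder} allow manifolds of equilibria in their study of gradient penalties. \citet{zhang} extend the eigenvalue estimates to games with curvature in both players, and \citet{wc23} characterize when the Jacobian at a local Nash equilibrium is Hurwitz. The spectra of such matrices are also studied in numerical linear algebra \citep{benzi}. Rates obtained by linearization cannot be uniform in $\mu$, since the Jacobian can have a real eigenvalue of order $\mu$ that affects the generator (Appendix~\ref{app:lower}).

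\paragraph{Lyapunov techniques}
Adding a cross term to an energy is the basic device of hypocoercivity \citep{villani}, which \citet{anlu} apply to quadratic games. We use this device together with time-dependent weights in the manner of \citet{herau}. The convex-concave structure of adversarial training in function space is exploited by \citet{flokas}. The work closest in aim to ours is that of \citet{anwang}. Building on \citet{wc26}, they prove local algebraic convergence without a spectral gap for entropy-regularized Wasserstein descent-ascent. There, both players are damped by diffusion. Here the generator has no damping of its own, no regularizer is added, and both players may be parametrized nonlinearly.

Our Assumption~\ref{as:cone} adapts the tangential cone condition of \citet{hanke}. Path lengths growing like the square root of the logarithm of a condition number were obtained by \citet{gupta} for quadratic minimization. To our knowledge, gap-free rates and sharp basin radii were not previously known for $f$-DMU or for the $f$-GAN game of \citet{nowozin}, to which our theorems also apply.

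\subsection{Diffusion Models}

A context $\mathbf y=(\mathbf x_i,i,\mathbf c,\mathbf c^*)$ consists of a noisy image, a denoising step, an anchor and a target. Its distribution is fixed. Let $p$ be the joint law of $(\mathbf y,\mathbf x_{i-1})$ under the original DM conditioned on $\mathbf c$. Let $q_\phi$ be the joint law under the fine-tuned DM conditioned on $\mathbf c^*$. The two transitions are Gaussian with a common variance. After standardizing $\mathbf x_{i-1}$ to a variable $\xi$, they become $\mathcal N(0,I)$ and $\mathcal N(m_\phi(\mathbf y),I)$. Hence
\[
\E|m_\phi|^2\le\E\bigl[e^{|m_\phi|^2}-1\bigr]=\chi^2(q_\phi\|p),
\]
so a bound on the $\chi^2$ error also bounds the usual MSE unlearning loss. Gaussianity is used only in examples.

\subsection{$f$-Divergence}

Let $f:\mathbb R_+\to\mathbb R$ be convex and $C^3$ near $1$, with $f(1)=0$ and $f''(1)>0$. Write $T_*=f'(1)$ and $\kappa=1/f''(1)$. The Fenchel conjugate $f^*$ is nondecreasing and $C^3$ near $T_*$, and
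\[
f^*(T_*)=T_*,\qquad (f^*)'(T_*)=1,\qquad (f^*)''(T_*)=\kappa .
\]
For $T$ near $T_*$, the identity $\ell(f^*(T)-T_*)=f^*(T)-T$ therefore defines a $C^3$ function $\ell$ near $0$. It satisfies $\ell(0)=\ell'(0)=0$ and $\ell''(0)=\kappa$.

\section{Concept Erasing as a Min-Max Game}\label{sec:game}

The variational $f$-DMU problem is
\[
\min_\phi\max_\omega\ \cJ(\phi,\omega),\qquad \cJ(\phi,\omega)=\E_p[T_\omega]-\E_{q_\phi}[f^*(T_\omega)].
\]
The parameters $z=(\phi,\omega)$ lie in real Hilbert spaces, with norm $|\cdot|$ and inner product $a\cdot b$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for $L^2(p)$, and $\top$ for adjoints. As in \citet{novello}, we fix $z^*=(\phi^*,\omega^*)$ with $q_{\phi^*}=p$ and $T_{\omega^*}=T_*$. Define
\[
r_\phi=\frac{dq_\phi}{dp}-1,\qquad u_\omega=f^*(T_\omega)-T_*,\qquad W=\|r_\phi\|^2+\|u_\omega\|^2 .
\]
Since $\|r_\phi\|^2=\chi^2(q_\phi\|p)$, the quantity $W$ measures the errors of both players. Using $\E_p r_\phi=0$, we obtain, for uniformly small $u_\omega$,
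\begin{equation}\label{eq:J}
\cJ=-\ip{r}{u}-\E_p\ell(u).
\end{equation}
Let $S=Dr_\phi$ and $U=Du_\omega$, viewed as operators into $L^2(p)$, and let $S_*,U_*$ be their values at $z^*$. The descent-ascent field is
\begin{equation}\label{eq:X}
X(z)=(-\nabla_\phi\cJ,\nabla_\omega\cJ)=\bigl(S^\top u,\ -U^\top(r+\ell'(u))\bigr).
\end{equation}
\emph{Training with step $h>0$} means $z_{t+h}=z_t+hX(z_t)$ for $t=0,h,2h,\dots$. \emph{Training with step $h=0$} means the flow $\dot z=X(z)$. Throughout, $\varepsilon=|z_0-z^*|$.

The Jacobian of $X$ at $z^*$ is \citep[Theorem 4.1]{novello}
\[
\mathbf J=\begin{pmatrix}0&P\\-P^\top&-Q\end{pmatrix},\qquad P=-\mathbf K_{TP}=S_*^\top U_*,\qquad Q=-\mathbf K_{TT}=\kappa U_*^\top U_* .
\]
We also use the Fisher information $F=S_*^\top S_*$ of the generator.

\medskip\noindent\textbf{Remark}. Suppose $T_\omega=g(b+a\cdot\psi_\theta)$, with $g$ injective and $\omega=(b,a,\theta)$. At $z^*$ the function $a^*\cdot\psi_{\theta^*}$ equals a constant $b'$. If $a^*=0$, then $U_*$ annihilates every $\theta$ direction. Otherwise it annihilates $(-b',a^*,0)$. In both cases $\mathbf K_{TT}$ is singular.

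\section{Theoretical Analysis}

\subsection{Spectral Analysis}

The bounds \eqref{eq:old} treat $P$ and $Q$ as unrelated matrices. Their common factor $U_*$ gives more.

\begin{theorem}\label{thm:spec}
Suppose the parameters are finite-dimensional, $\mu,s>0$, and $F$ is finite. Put $\beta=f''(1)\lambda_M(F)$. Every eigenvalue $\lambda$ of $\mathbf J$ satisfies the following.
\begin{itemize}
\item If $\operatorname{Im}\lambda=0$, then $\lambda\le-\min\{\mu,\ s^2/L\}$.
\item If $\operatorname{Im}\lambda\ne0$, then $\displaystyle\operatorname{Re}\lambda\le-\frac12\max\Bigl\{\mu,\ \frac{s^2}{L+\beta},\ \frac{|\lambda|^2}{\beta}\Bigr\}$.
\end{itemize}
\end{theorem}

The first bound is strictly stronger than its counterpart in \eqref{eq:old}. It follows from a standard Schur complement argument, and we claim no novelty for it. The second shows that oscillations decay at a rate independent of $\mu$. Ill-conditioning of the discriminator can therefore create slow modes only on the real axis.

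\subsection{Local Convergence Analysis}

Fix $M\ge1$, and let $B_\phi,B_\omega$ be the closed balls of radius $1/M$ about $\phi^*,\omega^*$. Both main theorems use the next two assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
The maps $r:B_\phi\to L^2(p)$ and $u:B_\omega\to L^\infty(p)$ are $C^3$, and their first three derivatives have norm at most $M$. On $[-1/M,1/M]$ we have $1/M\le\ell''\le M$ and $|\ell'''|\le M$.
\end{assumption}

\begin{assumption}[Detectability]\label{as:det}
For $\phi\in B_\phi$, we have $|\nabla_\omega\cJ(\phi,\omega^*)|=|U_*^\top r_\phi|\ge\|r_\phi\|/M$.
\end{assumption}

Some condition of this kind is necessary, because $(\phi,\omega^*)$ is an equilibrium whenever $U_*^\top r_\phi=0$. Assumption~\ref{as:det} follows from the hypothesis $s>0$ of \citet{novello}. Adding features to the discriminator cannot decrease $|U_*^\top r_\phi|$, whereas it can make $\mu$ arbitrarily small.

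Either of the following assumptions replaces $\mu>0$.

\begin{assumption}[Relative curvature]\label{as:rel}
For $\Psi\in\{r,u\}$, we have $\|D^2\Psi[e,e']\|\le M\|D\Psi\,e\|\,|e'|$ for all directions $e,e'$, at every point of the corresponding ball.
\end{assumption}

\begin{assumption}[Tangential cone]\label{as:cone}
There are $\Lambda\ge1$ and sets $\cZ_\phi\subset B_\phi$, $\cZ_\omega\subset B_\omega$, containing $\phi^*$, $\omega^*$, on which $r$, $u$ vanish, respectively, with the following property. All $\phi,\omega$ in the balls of half the radius have nearest points $\bar\phi\in\cZ_\phi$, $\bar\omega\in\cZ_\omega$ such that
\begin{align}
|\phi-\bar\phi|&\le M\|r_\phi\|,\label{eq:eb}\\
\|U(\omega-\bar\omega)-u_\omega\|&\le\Lambda|\omega-\bar\omega|\,\|u_\omega\|\qquad\text{whenever }|\omega-\bar\omega|\le1/\Lambda.\label{eq:cone}
\end{align}
\end{assumption}

We say that the discriminator has a \emph{linear head} if
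\begin{equation}\label{eq:head}
T_\omega=g(v_*+a\cdot\psi_\theta),\qquad\omega=(a,\theta),\qquad a^*=0 .
\end{equation}
Here $g$ is $C^3$, with $g(v_*)=T_*$ and $g'(v_*)\neq0$. The feature vector $\psi_\theta$ is a $C^3$ function of $\theta$ in the supremum norm, bounded together with three derivatives. It may have any dimension, including infinite dimension, and a bias counts as a constant feature. The discriminator has \emph{fixed features} if $\theta$ is absent.

Appendix~\ref{app:models} shows that a linear head satisfies \eqref{eq:cone} and that fixed features satisfy Assumption~\ref{as:rel}. The constants depend only on $f$, $g$ and the upper bounds on $\psi$. A generator with $s>0$ satisfies its part of both assumptions. A Gaussian generator with $m_\phi=A(\mathbf y)(\phi-\phi^*)$ and $A$ bounded satisfies its part of Assumption~\ref{as:rel} even when $F$ is singular.

\subsubsection{Main Convergence Results}

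In both theorems, $c,C>0$ depend only on $M$.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:smooth}, \ref{as:det} and~\ref{as:rel} hold. If $0\le h\le c$ and $\varepsilon\le c$, then for all $t$,
\[
|z_t-z^*|\le2\varepsilon,\qquad W(z_t)\le\frac{C\varepsilon^2}{1+t},\qquad|\nabla\cJ(z_t)|\le\frac{C\varepsilon}{1+t}.
\]
If also $Q\succeq\mu I$ and $F\succeq\mu I$ for some $\mu\in(0,1]$, then $|z_t-z^*|\le2\varepsilon e^{-c\mu t}$.
\end{theorem}

When hidden layers are trained they can drift along the set of equilibria. The next theorem shows that this drift is very slow.

\begin{theorem}\label{thm:net}
Let Assumptions~\ref{as:smooth}, \ref{as:det} and~\ref{as:cone} hold, and let $0\le h\le c$ and $0<\varepsilon\le c/\Lambda$.
\begin{enumerate}
\item[(i)] For all $t\le\exp(c/\varepsilon^2)$,
\[
W(z_t)\le\frac{C\varepsilon^2}{1+t},\qquad|z_t-z_0|\le C\varepsilon\sqrt{\log(1+t)} .
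\]
\item[(ii)] Suppose also that $\|u_\omega\|^2\ge\mu|\omega-\bar\omega|^2$ for the points $\omega$ in \eqref{eq:cone}, where $\mu\in(0,1]$. If $\varepsilon^2\log(2/\mu)\le c$, then for all $t$,
\[
W(z_t)\le\frac{C\varepsilon^2e^{-c\mu t}}{1+t},
\]
and $z_t$ converges exponentially fast to a point of $\cZ_\phi\times\cZ_\omega$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:basin}
Let Assumption~\ref{as:smooth} hold, let $PP^\top\succeq I/M$, and let $\mu\in(0,1]$. Training with $0\le h\le c$ satisfies the bounds of Table~\ref{tab:summary}. In particular, $W(z_t)\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $Q\succeq\mu I$ and $\varepsilon\le c\sqrt\mu$;
\item[(b)] the head is linear, $\E_p[\psi_\theta\psi_\theta^\top]\succeq\mu I$ on $B_\omega$, and $\varepsilon\le c/\sqrt{\log(2/\mu)}$;
\item[(c)] the features are fixed and $\varepsilon\le c$.
\end{enumerate}
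The constants depend only on $M$ and, for a linear head, on $f$, $g$ and the upper bounds on $\psi$.
\end{corollary}

Case (a) has the rank hypotheses of \citet{novello}. Under Assumption~\ref{as:smooth}, it adds to their conclusion a radius, a step size independent of $\mu$, and decay during the initial period $t\le1/\mu$, when \eqref{eq:old} guarantees at most a constant factor.

\section{Sharpness Results}

The lower bounds already hold for the flow, with $p=\mathcal N(0,1)$ and $q_\phi=\mathcal N(\phi,1)$.

\begin{theorem}\label{thm:lower}
For every $f$ as above there are $M,c,C>0$ with the following property. For each sufficiently small $\mu>0$, there are three discriminators satisfying Assumption~\ref{as:smooth} and $PP^\top\ge1/M$ that behave as follows.
\begin{enumerate}
\item[(a)] The first has $\lambda_m(Q)=\kappa\mu$. The flow has an equilibrium with $q_\phi\ne p$ within distance $\sqrt\mu$ of $z^*$.
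\item[(b)] The second has a linear head with $\E_p[\psi_\theta\psi_\theta^\top]\succeq\mu I$ on $B_\omega$. For a set of starting points of positive measure, all with $\varepsilon\le C/\sqrt{\log(1/\mu)}$, the law $q_{\phi_t}$ is eventually constant and different from $p$. These trajectories reach distance $1$ from $z^*$ by time $\exp(C/\varepsilon^2)$.
\item[(c)] The third has fixed features. For every sufficiently small $\varepsilon$, some trajectory starting at distance $\varepsilon$ has $\chi^2(q_{\phi_t}\|p)\ge c\varepsilon^2/t$ at $t=1/\mu$.
\end{enumerate}
In (b) and (c), $g$ is the identity and the bounds on $\psi$ over $B_\omega$ do not depend on $\mu$.
\end{theorem}

Parts (a) and (b) match the radii in Corollary~\ref{cor:basin}. Part (b) also shows that the confinement time in Theorem~\ref{thm:net}(i) is optimal up to the constant in the exponent. By part (c), no uniform bound of the form $\varepsilon^2\,o(1/t)$ holds.

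\section{Conclusions}

We have shown that the local convergence of variational $f$-DMU does not require a well-conditioned discriminator. With fixed features it suffices that the discriminator detect the errors of the generator. Training the hidden layers reduces the worst-case radius by a factor of order $\sqrt{\log(1/\mu)}$. Our results are local and, like those of \citet{novello}, concern exact gradients and an anchor distribution that the model can match. The nonlinear theorems additionally require bounded discriminator derivatives.

\appendix

\section{Proofs}

\subsection{Spectral Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
An eigenvector $(x,y)$ satisfies
\[
Py=\lambda x,\qquad (Q+\lambda)y=-P^\top x .
\]
Suppose $\lambda=-\nu$ is real with $\nu<\mu$. Then $x\ne0$ and $\nu x=P(Q-\nu)^{-1}P^\top x$. Hence $\nu\ge s^2/(L-\nu)>0$, which gives $\nu\ge s^2/L$.

Now suppose $\lambda\notin\mathbb R$, and put $q=y^{\mathsf H}Qy$. Pairing the two equations with $x$ and $y$ gives $\bar\lambda|x|^2+\lambda|y|^2=-q$. The imaginary part shows that $|x|=|y|$, and we normalize both to $1$. The real part then gives $-2\operatorname{Re}\lambda=q\ge\mu$. Since
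\[
P^\top P=U_*^\top S_*S_*^\top U_*\preceq\lambda_M(F)\,U_*^\top U_*=\beta Q,
\]
we have $|\lambda|^2=|Py|^2\le\beta q$. Finally,
\[
s^2\le|P^\top x|^2=|(Q+\lambda)y|^2=|Qy|^2-q^2+|\lambda|^2\le(L+\beta)q.\qedhere
\]
\end{proof}

\subsection{Local Convergence Study}

\subsubsection{Notation and Setup}

Assumptions~\ref{as:smooth} and~\ref{as:det} are in force. We treat two cases together. In \emph{case R}, Assumption~\ref{as:rel} holds, and we set $\bar z=(\bar\phi,\bar\omega)=z^*$ and $\Lambda=1$. In \emph{case T}, Assumption~\ref{as:cone} holds and $\bar z=(\bar\phi,\bar\omega)$ is the pair of nearest points.

A dot denotes the derivative in the direction $X$, also when $h>0$. Thus $(\dot\phi,\dot\omega)=X(z)$, $\dot r=S\dot\phi$ and $\dot u=U\dot\omega$ are functions of $z$. Put
\[
w=r+\ell'(u),\qquad E=|z-\bar z|^2,\qquad N=|X|^2,\qquad Y=\|\dot r\|^2+\|\dot u\|^2 .
\]
We work in the region
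\[
\cR=\{z:\ |z-z^*|\le\rho,\ \ \Lambda\sqrt E\le\rho\}.
\]
The constants $c,C$, and those in $O(\cdot)$, depend only on $M$ and may change between occurrences. They are uniform over small $\rho$ and $h\le1$. Both $\rho$ and the upper bound on $h$ are decreased finitely many times, depending only on $M$. In particular, for $z\in\cR$ the segment from $z$ to $z+hX$ lies in the balls of half the radius, and $\|u\|_\infty\le1/M$ on it. By \eqref{eq:J} and \eqref{eq:X}, on $\cR$,
\begin{equation}\label{eq:basic}
Y\le CN,\qquad N+\|w\|^2+|\cJ|\le CW,\qquad W\le CE\le C\rho^2 .
\end{equation}

For a quantity $G_t$ along a trajectory, let $\dd G=(G_{t+h}-G_t)/h$ if $h>0$, and let $\dd G$ be the upper right Dini derivative if $h=0$. With $\tau=1+t$ and $\tau'=\tau+h\le2\tau$,
\begin{equation}\label{eq:product}
\dd(\tau G)=G+\tau'\dd G,\qquad\dd(\tau^2G)=(\tau+\tau')G+\tau'^2\dd G .
\end{equation}

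\subsubsection{Preliminaries}

\begin{lemma}\label{lem:geo}
On $\cR$,
\begin{gather}
\|S(\phi-\bar\phi)-r\|\le C\rho\|r\|,\qquad\|U(\omega-\bar\omega)-u\|\le C\rho\|u\|,\label{eq:g1}\\
\|r\|\le C|U^\top r|,\qquad\|\dot r\|\le C|U^\top\dot r|+C\sqrt{WN}.\label{eq:g2}
\end{gather}
In case T, we also have
\begin{equation}\label{eq:g3}
|\dot\phi|^2\le C(Y+W^2),\qquad cW\le-\cJ+CN .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar S=Dr_{\bar\phi}$. In case R, let $\Psi\in\{r,u\}$, and let $d$ be the displacement of its argument from equilibrium. Gr\"onwall's inequality along the segment gives $\|(D\Psi-D\Psi_*)e\|\le(e^{M|d|}-1)\|D\Psi_*e\|$. Integrating along the segment as well, we obtain for $M|d|\le1/4$
\[
\|(D\Psi-D\Psi_*)e\|\le2M|d|\,\|D\Psi_*e\|,\qquad\|\Psi-D\Psi_*d\|\le2M|d|\,\|D\Psi_*d\| .
\]
In particular $\|D\Psi_*e\|\le2\|D\Psi e\|$ and $\|D\Psi_*d\|\le2\|\Psi\|$. This proves \eqref{eq:g1}, and also $\|\dot r-\bar S\dot\phi\|\le C\rho\|\dot r\|$.

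In case T, Taylor's formula and \eqref{eq:eb} give $\|S(\phi-\bar\phi)-r\|\le M|\phi-\bar\phi|^2\le C\rho\|r\|$. The second part of \eqref{eq:g1} follows from \eqref{eq:cone}. Moreover, $S-\bar S$ has operator norm at most $M|\phi-\bar\phi|\le C\sqrt W$. Hence in both cases
\begin{equation}\label{eq:Sbar}
\|\dot r-\bar S\dot\phi\|\le C\rho\|\dot r\|+C\sqrt{WN}.
\end{equation}

The operator $U-U_*$ has norm at most $M\rho$, so Assumption~\ref{as:det} gives the first part of \eqref{eq:g2}. Apply the same assumption at $\bar\phi+\sigma e$, divide by $\sigma$, and let $\sigma\downarrow0$. This gives $|U_*^\top\bar Se|\ge\|\bar Se\|/M$ for every $e$. Taking $e=\dot\phi$ and using \eqref{eq:Sbar},
\[
\|\dot r\|\le C|U^\top\dot r|+C\rho\|\dot r\|+C\sqrt{WN}.
\]
For small $\rho$, this proves the second part of \eqref{eq:g2}.

To prove \eqref{eq:g3}, let $e=\bar S^\top u$. For small $\sigma>0$, write the nearest point of $\cZ_\phi$ to $\bar\phi+\sigma e$ as $\bar\phi+\sigma d_\sigma$. Then $|d_\sigma|\le2|e|$. Since $r$ vanishes on $\cZ_\phi$, Taylor's formula gives $\bar Sd_\sigma\to0$, so $e\cdot d_\sigma=\ip u{\bar Sd_\sigma}\to0$. By \eqref{eq:eb}, $\limsup_{\sigma\downarrow0}|e-d_\sigma|\le M\|\bar Se\|$. Therefore
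\[
|e|^2=\lim_{\sigma\downarrow0}e\cdot(e-d_\sigma)\le M|e|\,\|\bar Se\| .
\]
The bound on $S-\bar S$ gives $|\dot\phi-e|\le CW$ and $\|\dot r-\bar Se\|\le CW$. Thus $|\dot\phi|\le M\|\dot r\|+CW$, which is the first part of \eqref{eq:g3}.

By \eqref{eq:g2} and \eqref{eq:X}, $\|r\|\le C(\sqrt N+\|u\|)$, so $\|u\|^2\ge cW-N$. By \eqref{eq:g1} and \eqref{eq:eb},
\[
|\ip ru|\le|(\phi-\bar\phi)\cdot\dot\phi|+C\rho W\le M\sqrt{WN}+C\rho W .
\]
Insert both estimates into $-\cJ\ge\|u\|^2/(2M)+\ip ru$. Young's inequality gives the second part of \eqref{eq:g3} for small $\rho$.
\end{proof}

The next lemma gives three dissipation inequalities: for the position, for the objective and for the velocity.

\begin{lemma}\label{lem:diss}
There is $\eta=\eta(M)>0$ such that $V_0=E+\eta\ip ru$ and $V_1=N+\eta\ip{\dot r}{\dot u}$ satisfy $E/2\le V_0\le2E$ and $N/2\le V_1\le2N$ on $\cR$. For $0\le h\le c$, at every point of $\cR$,
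\begin{align}
\dd V_0&\le-cW,\qquad W\le C\sqrt{EN},\label{eq:d0}\\
\dd(-\cJ)&\le2|\dot\phi|^2-N/2,\label{eq:dJ}\\
\dd V_1&\le-cY+\begin{cases}C(W+\sqrt N)N&\text{in case R},\\ C\sqrt W\,N&\text{in case T}.\end{cases}\label{eq:d1}
\end{align}
\end{lemma}

\begin{proof}
The comparisons with $E$ and $N$ follow from \eqref{eq:basic} for small $\eta$.

\emph{Position.} Write $E'=2(z-\bar z)\cdot X$. By \eqref{eq:g1},
\[
E'=2\ip{S(\phi-\bar\phi)}{u}-2\ip{U(\omega-\bar\omega)}{w}=-2\ip u{\ell'(u)}+O(\rho W)\le-\tfrac2M\|u\|^2+C\rho W .
\]
By Young's inequality and \eqref{eq:g2},
\[
\ip{\dot r}u+\ip r{\dot u}=|S^\top u|^2-|U^\top r|^2-U^\top r\cdot U^\top\ell'(u)\le C\|u\|^2-c\|r\|^2 .
\]
Choose $\eta$ small, and then $\rho$ small. We obtain
\[
V_0':=E'+\eta\bigl(\ip{\dot r}u+\ip r{\dot u}\bigr)\le-cW .
\]
On the other hand, $|V_0'|\le C\sqrt{EN}$ by \eqref{eq:basic}. This proves the second part of \eqref{eq:d0}. Since $E(z')\le|z'-\bar z|^2$ with equality at $z'=z$, we have $\dd E\le E'+hN$. The function $\ip ru$ has a bounded Hessian, so $\dd V_0\le V_0'+ChN$. As $N\le CW$, the first part follows for small $h$.

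\emph{Objective.} We have $-\dot\cJ=|\dot\phi|^2-|\dot\omega|^2=2|\dot\phi|^2-N$. The Hessian of $\cJ$ is bounded, so a discrete step adds at most $ChN$. This proves \eqref{eq:dJ}.

\emph{Velocity.} Differentiating \eqref{eq:X} gives
\begin{equation}\label{eq:acc}
\ddot\phi=S^\top\dot u+\dot S^\top u,\qquad\ddot\omega=-U^\top(\dot r+\ell''(u)\dot u)-\dot U^\top w,
\end{equation}
where $\dot S=D^2r[\dot\phi,\cdot]$ and $\dot U=D^2u[\dot\omega,\cdot]$. The terms $\ip{\dot r}{\dot u}$ cancel in $\dot N$, leaving
\[
\dot N=-2\ip{\dot u}{\ell''(u)\dot u}+2\Delta,\qquad\Delta=\ip{D^2r[\dot\phi,\dot\phi]}{u}-\ip{D^2u[\dot\omega,\dot\omega]}{w}.
\]
The last term of each equation in \eqref{eq:acc} is $O(\sqrt{WN})$. Since also $N\le C\sqrt{WN}$,
\begin{equation}\label{eq:acc2}
\ddot r=SS^\top\dot u+O(\sqrt{WN}),\qquad\ddot u=-UU^\top(\dot r+\ell''(u)\dot u)+O(\sqrt{WN}).
\end{equation}
Using \eqref{eq:g2} and Young's inequality,
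\[
\ip{\ddot r}{\dot u}+\ip{\dot r}{\ddot u}\le C\|\dot u\|^2-\tfrac12|U^\top\dot r|^2+C\sqrt{YWN}\le C\|\dot u\|^2-c\|\dot r\|^2+CWN .
\]
We also take $\eta$ small enough to absorb the term $C\|\dot u\|^2$ here. Then $\dot V_1\le-cY+CWN+2|\Delta|$.

For $h>0$, note that $V_1$ is a bounded quadratic form in $\Theta=(X,\dot r,\dot u)$. By Assumption~\ref{as:smooth}, $\Theta$ is $C^2$ with bounded second derivative, so $\Theta(z+hX)=\Theta+h\dot\Theta+O(h^2N)$. The squared norm of $\Theta$ is $O(N)$. By \eqref{eq:acc} and \eqref{eq:acc2}, that of $\dot\Theta$ is $O(Y+WN)$. Expanding the quadratic form gives
\[
\dd V_1\le\dot V_1+Ch\,(Y+WN+N^{3/2}).
\]
For small $h$, we conclude that $\dd V_1\le-cY+C(W+\sqrt N)N+2|\Delta|$.

In case R, Assumption~\ref{as:rel} gives $|\Delta|\le C\sqrt{YWN}$, which Young's inequality absorbs into the other two terms. In case T, we use $|\Delta|\le C\sqrt W\,N$ and $W+\sqrt N\le C\sqrt W$. This proves \eqref{eq:d1}.
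\end{proof}

\subsubsection{Proofs of Local Convergence}

Since $E_0\le\varepsilon^2$, inequality \eqref{eq:d0} shows that, as long as the trajectory remains in $\cR$,
\begin{equation}\label{eq:E}
E_t\le4\varepsilon^2,\qquad\text{and}\qquad E_t\le4\varepsilon^2e^{-c\mu t}\ \text{ if }W\ge c\mu E\text{ on }\cR .
\end{equation}
By \eqref{eq:basic}, a discrete step from such a point has length at most $C\varepsilon$. Hence, for $\varepsilon\le c/\Lambda$, the trajectory cannot leave $\cR$ before $|z_t-z^*|$ has exceeded $\rho/2$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Here $E=|z-z^*|^2$. By \eqref{eq:E}, the trajectory stays in $\cR$ forever and $|z_t-z^*|\le2\varepsilon$. For small $\delta=\delta(M)>0$, define
\[
\cV=V_0-\delta^4\tau\cJ+\delta^6\tau^2V_1 .
\]
By \eqref{eq:basic} and \eqref{eq:d0}, $\delta^4\tau|\cJ|\le C\delta\sqrt{E\cdot\delta^6\tau^2N}$. Thus $\cV$ is within a factor $4$ of $E+\delta^6\tau^2N$.

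We have $|\dot\phi|^2=\ip{\dot r}u\le\sqrt{YW}$. Lemma~\ref{lem:diss} and \eqref{eq:product} therefore give
\begin{align*}
\dd\cV\le{}&-cW+C\delta^4W+2\delta^4\tau'\sqrt{YW}-\tfrac12\delta^4\tau'N\\
&+4\delta^6\tau'N-c\delta^6\tau'^2Y+C\delta^6\tau'^2(W+\sqrt N)N .
\end{align*}
Now $2\delta^4\tau'\sqrt{YW}\le\delta W+\delta^7\tau'^2Y$. Fixing $\delta$ small enough, we obtain
\[
\dd\cV\le-\delta^4\tau'N\Bigl(\tfrac14-C\tau\bigl(W+\sqrt N\bigr)\Bigr).
\]
With $\delta$ fixed, we also have
\begin{equation}\label{eq:boot}
\tau W\le C\tau\sqrt{EN}\le C\cV,\qquad\tau\sqrt N\le C\sqrt{\cV}.
\end{equation}
So $\dd\cV\le0$ whenever $\cV$ is below a threshold depending only on $M$. Initially $\cV\le C\varepsilon^2$. For small $\varepsilon$, this bound persists, by continuity if $h=0$ and by induction if $h>0$. Since $\sqrt N=|\nabla\cJ|$, the two rates follow from \eqref{eq:boot}.

Finally, the proof of Lemma~\ref{lem:geo} gives $4W\ge\|S_*(\phi-\phi^*)\|^2+\|U_*(\omega-\omega^*)\|^2$. If $Q,F\succeq\mu I$, the right side is at least $\mu E/M$, because $\kappa\le M$. The last claim follows from \eqref{eq:E}.
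\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $H=-\cJ+KV_1$, with $K=K(M)$ large. By \eqref{eq:basic} and \eqref{eq:g3}, $cW\le H\le CW$. By \eqref{eq:g3}, \eqref{eq:dJ} and \eqref{eq:d1},
\[
\dd H\le CY+CW^2-\tfrac12N-cKY+CK\sqrt W\,N\le-\tfrac14N+CW^2,
\]
where we first fix $K$ and then decrease $\rho$. Put $\cV=V_0+\delta\tau H$. Fix $\delta=\delta(M)$ so that $\delta H$ is at most half the dissipation $cW$ in \eqref{eq:d0}. Since $\delta\tau'W\le C\cV$, \eqref{eq:product} gives
\[
\dd\cV\le-(c-C\cV)W-\tfrac14\delta\tau N .
\]
Initially $\cV\le CE_0\le C\varepsilon^2$. For small $\varepsilon$, it follows as before that $\dd\cV\le-\delta\tau N/4$ as long as the trajectory is in $\cR$.

By \eqref{eq:E}, this argument can be restarted at any time $t_0$. Integrating or summing gives, for $t\ge t_0$ before the trajectory leaves $\cR$,
\begin{equation}\label{eq:key}
(1+t-t_0)W_t+\int_{t_0}^t(1+\sigma-t_0)N_\sigma\,d\sigma\le CE_{t_0}.
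\end{equation}
When $h>0$, the times $t_0,t$ are multiples of $h$, and $N_\sigma$ is extended as a step function. In both cases the length of the path up to time $t$ is $\int_0^t\sqrt{N_\sigma}\,d\sigma$.

\emph{Part (i).} By Cauchy--Schwarz and \eqref{eq:key} with $t_0=0$,
\begin{equation}\label{eq:length}
\int_0^t\sqrt{N_\sigma}\,d\sigma\le\Bigl(\int_0^t(1+\sigma)N_\sigma\,d\sigma\Bigr)^{1/2}\sqrt{\log(1+t)}\le C\varepsilon\sqrt{\log(1+t)} .
\end{equation}
For $t\le\exp(c/\varepsilon^2)$ with $c$ small, this keeps $|z_t-z^*|$ below $\rho/2$. The trajectory thus remains in $\cR$ during this period, and \eqref{eq:key} and \eqref{eq:length} prove (i).

\emph{Part (ii).} The additional hypothesis and \eqref{eq:eb} give $W\ge\mu E/M^2$, so the second bound in \eqref{eq:E} applies. Choose $t_1\in[1/\mu,2/\mu]$, a multiple of $h$ if $h>0$. By \eqref{eq:length}, the path has length at most $C\varepsilon\sqrt{\log(2/\mu)}$ up to time $t_1$.

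For $j\ge1$, let $I_j$ be the part of $[jt_1,(j+1)t_1]$ before the trajectory leaves $\cR$. Apply \eqref{eq:key} with $t_0=(j-1)t_1$. The weight in the integral is at least $t_1$ on $I_j$, so
\[
\int_{I_j}\sqrt{N_\sigma}\,d\sigma\le\Bigl(t_1\int_{I_j}N_\sigma\,d\sigma\Bigr)^{1/2}\le C\sqrt{E_{(j-1)t_1}}\le C\varepsilon e^{-c(j-1)} .
\]
Summing over $j$, the whole path has length at most $C\varepsilon\sqrt{\log(2/\mu)}$. If $\varepsilon^2\log(2/\mu)\le c$, it therefore never leaves $\cR$. Taking $t_0\ge0$ in $[t/2-1,t/2]$ in \eqref{eq:key} and using \eqref{eq:E} gives the bound on $W$. The speed $\sqrt N\le C\sqrt W$ decays exponentially, so $z_t$ converges exponentially fast. Its limit has $E=0$.
\end{proof}

\subsection{Verification of the Assumptions}\label{app:models}

Below we may enlarge $M$, and so shrink the balls, by an amount that does not depend on $\mu$.

\paragraph{Gaussian generators}
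Here $r_\phi=\varrho(m_\phi)-1$, where $\varrho(m)=\exp(m\cdot\xi-|m|^2/2)$. For standard Gaussian $\xi$,
\[
\E[\varrho(m)^2G(\xi)]=e^{|m|^2}\E[G(\xi+2m)] .
\]
The derivative $D^k\varrho[e_1,\dots,e_k]$ is $\varrho$ times a fixed polynomial in the quantities $e_i\cdot(\xi-m)$ and $e_i\cdot e_j$. For $|m|\le1$ and $k\le4$, its $L^2$ norm is therefore at most an absolute constant times $\prod_i|e_i|$. Hence $r$ satisfies Assumption~\ref{as:smooth} if $\phi\mapsto m_\phi$ is $C^3$ in the supremum norm with bounded derivatives. Furthermore,
\[
\E[(D\varrho\,e)^2]=e^{|m|^2}\bigl(|e|^2+(e\cdot m)^2\bigr)\ge|e|^2 .
\]
If $m_\phi=A(\mathbf y)(\phi-\phi^*)$ with $A$ uniformly bounded, it follows that
\[
\|D^2r[e,e']\|^2\le C\E\bigl[|Ae|^2|Ae'|^2\bigr]\le C\|Se\|^2|e'|^2 ,
\]
with $C$ depending only on the bound on $A$. This is Assumption~\ref{as:rel} for $r$.

\paragraph{Full-rank generators}
If $PP^\top\succeq I/M$, then $|U_*^\top S_*e|\ge c|e|$, and hence $\|S_*e\|\ge c|e|$. On a smaller ball, Taylor's formula gives
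\[
\|Se\|\ge c|e|,\qquad\|r_\phi\|\ge c|\phi-\phi^*|,\qquad|U_*^\top r_\phi|\ge c|\phi-\phi^*|\ge c\|r_\phi\| .
\]
These imply, in order, Assumption~\ref{as:rel} for $r$, inequality \eqref{eq:eb} with $\cZ_\phi=\{\phi^*\}$, and Assumption~\ref{as:det}.

\paragraph{Linear heads}
For \eqref{eq:head}, put $v=a\cdot\psi_\theta$. Then $u=\gamma(v)$, where $\gamma(v)=f^*(g(v_*+v))-T_*$ satisfies $\gamma(0)=0$ and $\gamma'(0)=g'(v_*)\neq0$. In this paragraph, constants depend on $f$, $g$ and the bounds on $\psi$. On a small ball, the following hold pointwise:
\[
|v|\le C|a|,\qquad|\gamma'(v)|\ge c,\qquad|u|\ge c|v| .
\]
Take $\cZ_\omega=\{a=0\}\cap B_\omega$, so that $\omega-\bar\omega=(a,0)$. Then
\[
|U(\omega-\bar\omega)-u|=|\gamma'(v)v-\gamma(v)|\le Cv^2\le C|a|\,|u| .
\]
This is \eqref{eq:cone} with $\Lambda=C$. If $\E_p[\psi_\theta\psi_\theta^\top]\succeq\mu I$, then also $\|u\|^2\ge c\mu|a|^2$. For fixed features,
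\[
|D^2u[e,e']|=|\gamma''(v)|\,|e\cdot\psi|\,|e'\cdot\psi|\le C|Ue|\,|e'|
\]
pointwise, which gives Assumption~\ref{as:rel} for $u$.

\begin{proof}[Proof of Corollary~\ref{cor:basin}]
The statements about linear heads and fixed features follow from the last two paragraphs and Theorems~\ref{thm:fixed} and~\ref{thm:net}. For (a), take $\cZ_\omega=\{\omega^*\}$ and $d=\omega-\omega^*$. We have $\|U_*d\|^2\ge\mu|d|^2/M$ and $\|u-U_*d\|\le M|d|^2$. Hence $\|u\|\ge c\sqrt\mu\,|d|$ for $|d|\le c\sqrt\mu$. For such $d$,
\[
\|Ud-u\|\le M|d|^2\le C\mu^{-1/2}|d|\,\|u\| .
\]
Apply Theorem~\ref{thm:net}(ii) with $\Lambda=C\mu^{-1/2}$ and with $c\mu$ in place of $\mu$. Its logarithmic condition follows from $\varepsilon\le c\sqrt\mu$, because $\mu\log(2/\mu)$ is bounded on $(0,1]$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all three examples $z^*=0$, and the score of the generator at $z^*$ is $\xi$. Put $\psi_1=\sqrt2\,\mathbf 1_{\xi>0}$ and $\psi_2=-\sqrt2\,\mathbf 1_{\xi<0}$. These functions are bounded and orthonormal, and $\ip\xi{\psi_1}=\ip\xi{\psi_2}=b:=\pi^{-1/2}$.

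\emph{Part (a).} Let
\[
T=T_*+a\psi_1+\sigma\psi_2,\qquad\sigma=\sqrt\mu\,\theta-\theta^2 .
\]
Then $Q=\kappa\operatorname{diag}(1,\mu)$ and $P=b(1,\sqrt\mu)$, and Assumption~\ref{as:smooth} holds uniformly in $\mu$. Regard $(\dot\phi,\dot a)$ as a function of $(\phi,a,\sigma)$. This function does not depend on $\mu$, and its linear part at zero is
\[
(ba+b\sigma,\ -b\phi-\kappa a).
\]
By the implicit function theorem, it vanishes along a curve $a=-\sigma+o(\sigma)$, $\phi=\kappa\sigma/b+o(\sigma)$. At $\theta=\sqrt\mu/2$ we have $\sigma=\mu/4$ and $d\sigma/d\theta=0$, so $\dot\theta=0$ as well. For small $\mu$, this is an equilibrium with $\phi\ne0$ and norm less than $\sqrt\mu$.

\emph{Part (b).} Define $k$ by $\mu=e^{-6k}$. Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$. Let
\[
T=T_*+a_1\zeta(\theta)\operatorname{sign}(\xi)+v,\qquad v=a_2e^{-k(\theta+2)} .
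\]
For $|\theta|\le1$, the Gram matrix of the features is $\operatorname{diag}(1,e^{-2k(\theta+2)})\succeq\mu I$. The features and their first three derivatives are bounded there uniformly in $k\ge1$, since $k^3e^{-k}$ is bounded. Also $PP^\top=2/\pi$.

Put $\Gamma(v)=f^*(T_*+v)-T_*-v$. On the plane $\phi=a_1=0$, the discriminator is constant in $\xi$, so $\dot\phi=0$. By symmetry, $\dot a_1=0$. The plane is therefore invariant, and on it
\begin{equation}\label{eq:plane}
\dot a_2=-\Gamma'(v)e^{-k(\theta+2)},\qquad\dot\theta=kv\Gamma'(v)\ge0 .
\end{equation}
These equations conserve $\theta+ka_2^2/2$. Start in the plane at $\theta=0$ and $a_2=2/\sqrt k$, where the conserved value is $2$. Both $a_2$ and $v$ decrease in absolute value, so $v$ remains small. While $\theta\le7/4$ we have $ka_2^2\ge1/2$, and hence
\[
\dot\theta\ge ckv^2\ge ce^{-8k}.
\]
Thus $\theta=7/4$ at some time $t_1\le Ce^{8k}$.

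The time-$t_1$ map of the full flow is a $C^1$ diffeomorphism near this starting point. So almost every nearby starting point arrives at time $t_1$ with $\theta>3/2$ and $\phi\ne0$. In the region $\theta>3/2$ we have $\cJ=-\Gamma(v)$. There $\dot\phi=\dot a_1=0$ and \eqref{eq:plane} holds. The trajectory consequently stays in this region, with $\phi$ constant and nonzero. For starting points close enough to the one chosen, $1/\sqrt k\le\varepsilon\le3/\sqrt k$. This gives both the stated radius and the stated time.

\emph{Part (c).} Let $T=T_*+\omega_1\psi_1+\sqrt\mu\,\omega_2\psi_2$, so that $P$ and $Q$ are as in (a). The vector
\[
e=\Bigl(1,\ -\frac b{\kappa-\mu\nu},\ -\frac b{\sqrt\mu\,(\kappa-\nu)}\Bigr)
\]
is an eigenvector of $\mathbf J$ with eigenvalue $-\mu\nu$, provided that
\[
\mu\nu=\frac{b^2}{\kappa-\mu\nu}+\frac{b^2}{\kappa-\nu}.
\]
At $\mu=0$ this equation has the simple root $\nu=2\kappa$. For small $\mu$ it thus has a root $\nu=2\kappa+O(\mu)$, and then $|e|^2\le C/\mu$. Start at $z_0=\varepsilon e/|e|$. The flow is differentiable in its initial condition, so at the fixed time $t=1/\mu$,
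\[
\phi_t=\varepsilon\exp(-\nu)/|e|+o(\varepsilon)\qquad(\varepsilon\to0).
\]
For all sufficiently small $\varepsilon$, it follows that $\chi^2(q_{\phi_t}\|p)\ge\phi_t^2\ge c\varepsilon^2\mu=c\varepsilon^2/t$.
\end{proof}

\end{document}
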